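\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\widetilde{\mathcal{F}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fil}{\mathfrak{F}}
\newcommand{\TO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\bon}{\mathrm{bon}}
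\newcommand{\wid}{\mathrm{wid}}
\newcommand{\mainalg}{\texttt{PESE}}
\newcommand{\adalg}{\texttt{HOP}}
\allowdisplaybreaks

\begin{document}
\title{Particle-Embedded Sleeping Experts: $\sqrt K$-Regret Against\\ All Markov Policies in Markov Games with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one agent that plays $K$ episodes of an unknown Markov game against an adversarial opponent, whose policy is revealed after each episode. In tabular games the agent can compete with the best Markov policy in hindsight. With function approximation, existing guarantees hold only against a finite class of policies, and taking this class to be all Markov policies brings back the number of states. We show that no policy class is needed. For linear Markov games, and more generally for value-closed function classes of bounded eluder dimension, our algorithm \mainalg{} has $\sqrt K$-regret against \emph{all} Markov policies when the opponent is oblivious. The bound is polynomial in the horizon and the complexity of the function class. It does not depend on the number of states or on the policies available to the opponent. Against adaptive opponents, a second algorithm achieves $K^{5/6}$-regret with the same baseline, and needs only Bellman completeness in place of value closedness. Both algorithms play history-dependent policies. This is necessary: any agent that plays Markov policies has linear regret in a two-dimensional linear game.
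\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, an agent usually has no control over the other agents. We call this agent the \emph{player} and the others, together, the \emph{opponent}. A natural goal for the player is to earn as much as the best fixed policy in hindsight. \citet{liu2022} showed that this is exponentially hard in Markov games if only the opponent's actions are observed. They also showed that it is possible in tabular games in the \emph{policy revealing} setting, where the opponent's policy is disclosed after each episode. Their guarantee holds against all Markov policies. This baseline contains a best response to any fixed Markov opponent and, in zero-sum games, a Nash policy. The player therefore exploits weak opponents while remaining safe against strong ones.

\citet{zhan2022} brought function approximation to this setting. Their algorithm, \texttt{DORIS}, runs Hedge over a finite class $\Pi$ of Markov policies, and its regret against $\Pi$ scales with $\sqrt{K\log|\Pi|}$. The class of all deterministic Markov policies has $\log|\Pi|=H|\SC|\log|\A|$, where $H$ is the horizon, $\SC$ the state space and $\A$ the player's action space. So for the baseline of the tabular theory, the bound again grows with the number of states, even in linear Markov games.

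Single-agent theory has two ways to avoid a policy class, and both fail here. The first is to consider only greedy policies. But the best response to a sequence of opponents is an optimal memoryless policy of a latent MDP, and it need not be greedy for any function in the class. The second is to run a separate online learner at each state. But this requires the state distribution of the baseline to be the same in every episode, and the opponent changes it. Moreover, \citet{liu2022} proved an exponential lower bound for history-dependent baselines, which led \citet{zhan2022} to set infinite classes aside. This leaves the following question:
\begin{center}
\textbf{\textit{With function approximation, can the player compete with every Markov policy\\ at a cost that does not depend on the number of states?}}
\end{center}

We show that it can. The baseline policy itself cannot be learned, since it may depend on the state in an arbitrary way. However, its value can be estimated without bias from its actions on a small random population of states. Our algorithm learns to act on such populations and inserts the real trajectory into one of them.

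\paragraph{Our Contributions.} We prove three results. First, under value closedness and bounded eluder dimension, Particle-Embedded Sleeping Experts (\mainalg) has $\sqrt K$-regret against all Markov policies for every oblivious opponent, even a history-dependent one (Theorem~\ref{thm:main}). Second, every player that uses Markov policies has linear regret, so no hyperpolicy over Markov policies can achieve this (Theorem~\ref{thm:lower}). Third, against adaptive opponents we obtain $K^{5/6}$-regret under Bellman completeness, with no dependence on the size of either agent's policy class (Theorem~\ref{thm:adaptive}). To our knowledge, no sublinear bound for this baseline that is polynomial in $H$ and free of $|\SC|$ was known, even for linear Markov games.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Lists may contain repeated entries. The symbol $O$ hides absolute constants, and $\TO$ also hides powers of $\log K$.

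\subsection{Related works}
\paragraph{Learning with an adversarial opponent.} The closest works are \citet{liu2022} and \citet{zhan2022}. \citet{abbasi2013} compete with a policy class under revealed adversarial transitions and a mixing condition. \citet{wang2026} treat unrevealed adversarial transitions in tabular MDPs. The Nash value, a weaker baseline, is attainable with function approximation \citep{xie2020,jin2021power}, and \citet{liu2026} obtain $\sqrt K$-regret for a refinement of it in tabular games with unobserved opponents. \citet{nguyen2024} study the different notion of policy regret.

\paragraph{Adversarial rewards.} When only the rewards change, mirror descent at each state competes with all policies \citep{evendar2009}, also with linear function approximation \citep{cai2020,sherman2024}. We use the regret decomposition of this literature. Its state-by-state regret bounds require fixed transitions.

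\paragraph{Sources of our techniques.} We use experts with confidences \citep{freund1997,blum2007}. Our weighted population is a stochastic mesh \citep{broadie2004}, and inserting a given path into a population recalls conditional sequential Monte Carlo \citep{andrieu2010}. Value closedness is due to \citet{wang2020}. Our rule for ending epochs adapts the online subsampling of \citet{kong2021}. Lemma~\ref{lem:cover} is a variant of the counting argument of \citet{russo2013}, and Lemma~\ref{lem:ratio} uses the maximal-volume principle of \citet{goreinov2001}. Section~\ref{sec:adaptive} combines the hyperpolicy of \citet{zhan2022}, experts indexed by their update times \citep{bendavid2009}, and a boosting argument in the style of \citet{trevisan2009}.

\section{Preliminaries}

\subsection{Markov Games}
The game has horizon $H\ge2$, state space $\SC$, initial state $s_1$, and action spaces $\A$ for the player and $\B$ for the opponent. These sets are finite, but $|\SC|$ and $|\B|$ appear in no bound. Let $\Z=\SC\times\A\times\B$. At step $h$ the two agents choose $a_h$ and $b_h$ simultaneously and then see both actions. With $z_h=(s_h,a_h,b_h)$, the player receives $r_h(z_h)\in[0,1]$, and $s_{h+1}\sim P_h(\cdot|z_h)$. The player knows neither $r$ nor $P$. The opponent's rewards play no role. We write $(P_hV)(z)=\sum_sP_h(s|z)V(s)$.

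A \emph{general policy} maps each history $\tau_h=(z_1,\dots,z_{h-1},s_h)$ to a distribution over actions. A \emph{Markov policy} uses only $(h,s_h)$. The player's expected total reward under policies $\pi$ and $\nu$ is $V(\pi,\nu)$.

\subsection{Decentralized Policy Learning}
In episode $t$ the player and the opponent simultaneously choose general policies $\pi^t$ and $\nu^t$, possibly at random. After the episode, $\nu^t$ is revealed. An \emph{oblivious} opponent fixes $\nu^1,\dots,\nu^K$ in advance. An \emph{adaptive} opponent may use everything that happened before episode $t$. Both may know the game.

\begin{definition}[Regret]
$\reg(K)=\max_{\mu}\sum_{t=1}^K\big(V(\mu,\nu^t)-V(\pi^t,\nu^t)\big)$, where $\mu$ ranges over all Markov policies.
\end{definition}
The sum is affine in each $\mu_h(\cdot|s)$ separately, so a deterministic $\mu$ attains the maximum.

\subsection{Function Approximation}
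The player is given classes $\F_h\subseteq(\Z\to[0,H-h+1])$, and $\F_{H+1}=\{0\}$.

\begin{assumption}[Value closedness]\label{ass:closed}
For all $h\in[H]$ and $V:\SC\to[0,H-h]$, we have $r_h+P_hV\in\F_h$.
\end{assumption}

\begin{definition}[Eluder dimension, \citealp{russo2013}]
A point $z$ is $\theta$-independent of $z^1,\dots,z^n$ if some $g\in\F_h-\F_h$ has $\sum_ig(z^i)^2\le\theta^2$ and $|g(z)|>\theta$. The dimension $\dim_{\rm E}(\F_h,\eps)$ is the greatest length of a sequence in which, for some common $\theta\ge\eps$, each point is $\theta$-independent of its predecessors.
\end{definition}

Let $\delta=K^{-4}$, and let $\Ft_h\subseteq\F_h$ be a smallest $\delta$-net in the supremum norm. Our complexity parameters are
\[
d=\max\big\{1,\max_h\dim_{\rm E}(\F_h,K^{-2})\big\},\qquad \N=\max_h|\Ft_h|,\qquad \iota=\log(\N|\A|K).
\]
Our upper bounds exceed the trivial bound $HK$ when $K<(Hd\iota)^3$. In proving them we therefore assume that $K\ge(Hd\iota)^3$ and that $K$ exceeds a large absolute constant.

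\paragraph{Linear Markov games.} Here $P_h(s|z)=\phi_h(z)^\top\psi_h(s)$ and $r_h(z)=\phi_h(z)^\top\vartheta_h$ for known features in the unit ball of $\mathbb R^{D}$. The usual normalization is $\|\vartheta_h\|_2\le\sqrt D$ and $\|\sum_sV(s)\psi_h(s)\|_2\le\sqrt D\|V\|_\infty$. Let $\F_h$ consist of the functions $\phi_h^\top v$ with $\|v\|_2\le H\sqrt D$ and range in $[0,H-h+1]$. Then Assumption~\ref{ass:closed} holds, and for $D\le K$ the standard estimates give $d=\TO(D)$ and $\log\N=\TO(D)$.

\section{Algorithm: \mainalg}

Suppose for a moment that we know distributions $\rho_{h+1}$ with $P_h(\cdot|z)\le C\rho_{h+1}$ for all $z$. Draw $N$ states from each $\rho_{h+1}$, and give the move from $z$ to a sampled state $s$ the weight $P_h(s|z)/(N\rho_{h+1}(s))$. Values in this small weighted game are unbiased estimates of the true values, and its total weight is bounded once $N\gg CH^2$. A Markov policy acts on it through only $HN$ actions, so Hedge has small regret there.

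There are three obstacles. The density ratios are unknown and cannot be learned, so we let the experts guess them. The real states are not among the sampled ones, so we write them into the population. Finally, we must obtain samples from a suitable $\rho_{h+1}$ while the opponent interferes with exploration.

\paragraph{Tests and candidate ratios.} Let $\G_h=\Ft_h-\Ft_h$ and $\Theta=\{2^kK^{-2}:k=0,1,\dots\}\cap[0,H]$. A \emph{test} at step $h$ is a pair $(g,\theta)\in\G_h\times\Theta$. It \emph{flags} $z$ if $|g(z)|>\theta$, and it is \emph{hit} by $z$ if $|g(z)|>\theta/\sqrt d$. A list \emph{$\lambda$-covers} $z$ if every test that flags $z$ is hit by at least $\lambda$ of its entries. Put
\[
m=d|\Theta|,\qquad C=768\,m\sqrt d,\qquad \bar n=\lfloor2\log_2\N\rfloor .
\]
The candidate density ratios at step $h$ are
\[
\W_h=\Big\{z\mapsto\mathrm{clip}_{[0,C]}\Big(\sum_{k=1}^nu_kg_k(z)\Big):0\le n\le\bar n,\ g_k\in\G_h,\ u_k\in K^{-4}\mathbb Z\cap[-K^4,K^4]\Big\}.
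\]
Thus $\log|\W_h|=O(\iota^2)$. We set $\W_0=\{1\}$. The remaining parameters are
\begin{gather*}
\lambda=\lceil40\iota\rceil,\qquad \bar k=1+\lceil\log_2K\rceil,\qquad E=1+H\bar k\lambda m,\qquad N=\lceil40CH^2\log K\rceil,\\
T=\lceil\sqrt{dK}\rceil,\qquad J=\lceil K/T\rceil,\qquad n_0=32E\lceil NJ/\lambda\rceil .
\end{gather*}

\paragraph{Data collection.} The \emph{levels} are the numbers $n=2^kn_0$ with $0\le k<\bar k$. For every step $h$ the player keeps a \emph{sentinel} list $L_{h,n}$ for each level. It also keeps $2E$ buckets: a regression set $\D_{e,h}$ and a pool $\PC_{e,h}$ for each $e\in[E]$. All are initially empty. We call $z$ \emph{known} at step $h$ if $L_{h,n_0}$ $\lambda$-covers it. For known $z$, let $n_h(z)$ be the largest level $n$ such that $L_{h,n}$ $\lambda$-covers $z$. After each episode the player does the following.
\begin{enumerate}
\item It draws $h\in[H]$ uniformly, keeps the record $(z_h,r_h(z_h),s_{h+1})$, and discards the rest of the trajectory. We call $z_h$ the \emph{input} and the other two entries the \emph{outcome}.
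\item It puts the record in a uniformly random bucket of step $h$. If that bucket is a pool and $z_h$ is known, it drops the record instead.
\item For each level $n$ such that $L_{h,n}$ does not $\lambda$-cover $z_h$, it appends $z_h$ to $L_{h,n}$ with probability $1/n$.
\end{enumerate}
An \emph{epoch} ends whenever a sentinel changes. By Lemma~\ref{lem:cover} there are at most $E$ epochs. Epoch $e$ uses only the buckets with index $e$, as they stand when it begins. Until then, their outcomes are not read.

\paragraph{Ghosts.} A \emph{ghost} is a pair $\gamma=(\Xi,I)$. The population $\Xi=(\xi_{h,i})\in\SC^{H\times N}$ has its first row constant and equal to $s_1$, and $I\in[N]^H$ marks one slot in each row. Let $\Xi[\tau_h]$ be $\Xi$ with $\xi_{k,I_k}$ overwritten by $s_k$ for all $k\le h$.

At the start of epoch $e$ the player shuffles each pool and cuts the remaining episodes into at most $J$ blocks of length $T$, of which the last may be shorter. Block $j$ receives a ghost $\gamma_j$. Its slots are fresh and uniform, and its row $h+1$ consists of the next states in positions $(j-1)N+1,\dots,jN$ of $\PC_{e,h}$. If $|\PC_{e,h}|<NJ$, the row is filled with $s_1$ instead.

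\paragraph{Sleeping experts.} An expert at step $h$ is a \emph{labeling} $\ell=(w_{k,i},\alpha_{k,i})_{k\le h,\,i\le N}$ with $w_{k,i}\in\W_{k-1}$ and $\alpha_{k,i}\in\A$. It guesses a density ratio and an action for each particle. Let $\LC_h$ be the set of labelings, and put $\Lambda=\log|\LC_H|=O(HN\iota^2)$. The trimmed ratios and the \emph{confidence} of $\ell$ in a history are
\begin{align*}
\bar w_{k+1,i}(z)&=w_{k+1,i}(z)\,\mathbf 1\{z\text{ is known at step }k\}\,\mathbf 1\Big\{\frac1N\sum_{i'}w_{k+1,i'}(z)\le1+\frac1H\Big\},\\
c(\ell,I,\tau_h)&=\prod_{k<h}\mathbf 1\{a_k=\alpha_{k,I_k}\}\,\bar w_{k+1,I_{k+1}}(z_k).
\end{align*}
For every $h$, $\Xi$ and $I_{>h}=(I_{h+1},\dots,I_H)$, the player keeps a distribution $\kappa_{t,h}(\cdot|\Xi,I_{>h})$ on $\LC_h$. These distributions define a general policy for every ghost:
\begin{equation}\label{eq:policy}
\pi_t^\gamma(a|\tau_h)\propto\sum_{\ell\in\LC_h}\kappa_{t,h}(\ell\,|\,\Xi[\tau_h],I_{>h})\,c(\ell,I,\tau_h)\,\mathbf 1\{\alpha_{h,I_h}=a\}.
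\end{equation}
Here and below, a distribution proportional to zero is taken to be uniform.

\paragraph{Optimistic evaluation.} Once $\nu^t$ is revealed, the player evaluates every $\pi_t^\gamma$ backward from $\widehat V^\gamma_{t,H+1}=0$. For each $(\tau_h,a,b)$ it solves a separate regression,
\[
\widehat f\in\arg\min_{f\in\Ft_h}\sum_{(z',r',s')\in\D_{e,h}}\big(f(z')-r'-\widehat V^\gamma_{t,h+1}(\tau_h,a,b,s')\big)^2,
\]
with ties broken in a fixed order. With $z=(s_h,a,b)$, it sets
\begin{equation}\label{eq:critic}
\widehat Q^\gamma_{t,h}(\tau_h,a,b)=\min\{\widehat f(z)+\bon_h(z),\,H-h+1\}.
\end{equation}
The bonus is $\bon_h(z)=4\sqrt{EdH^3/n_h(z)}+2K^{-2}$ for known $z$, and $\bon_h(z)=H$ otherwise. The value and the advantage are
\[
\widehat V^\gamma_{t,h}(\tau_h)=\E_{a\sim\pi^\gamma_t,\,b\sim\nu^t}\widehat Q^\gamma_{t,h}(\tau_h,a,b),\qquad
\widehat A^\gamma_{t,h}(\tau_h,a)=\E_{b\sim\nu^t}\widehat Q^\gamma_{t,h}(\tau_h,a,b)-\widehat V^\gamma_{t,h}(\tau_h).
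\]
Write $\nu^t(\tau_h)=\prod_{k<h}\nu^t(b_k|\tau_k)$. The gain of a labeling is its advantage summed over all paths through the population:
\begin{equation}\label{eq:gain}
G_{t,h}(\ell\,|\,\Xi,I_{>h})=\frac1{N^h}\sum_{I_1,\dots,I_h}\ \sum_{\tau_h:\,\Xi[\tau_h]=\Xi}c(\ell,I,\tau_h)\,\nu^t(\tau_h)\,\widehat A^{(\Xi,I)}_{t,h}(\tau_h,\alpha_{h,I_h}).
\end{equation}

\begin{algorithm}[h]
\caption{\mainalg}
\begin{algorithmic}
\State \textbf{Input}: classes $\F_h$, number of episodes $K$, learning rate $\eta=\sqrt{E\Lambda/(H^2K)}$.
\For{epochs $e=1,2,\dots$, until $K$ episodes are played}
\State Open the buckets with index $e$, draw $\gamma_1,\dots,\gamma_J$, and reset every $\kappa$ to uniform.
\Repeat
\State Play $\pi^t=\pi_t^{\gamma_j}$, where $j$ is the block of the current episode $t$.
\State Observe $\nu^t$ and compute \eqref{eq:critic} and \eqref{eq:gain}.
\State Set $\kappa_{t+1,h}(\ell|\cdot)\propto\kappa_{t,h}(\ell|\cdot)\exp(\eta G_{t,h}(\ell|\cdot))$ for all $h$ and all $(\Xi,I_{>h})$.
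\State Store one record and update the sentinels.
\Until{a sentinel changes or $t=K$}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Density Ratios}
We first state two structural facts, proved in Appendix~\ref{app:structure}. The second says that the candidates in $\W_h$ suffice. It does not say which candidate belongs to which state, and the player never needs to find out.

\begin{lemma}\label{lem:cover}
Let $\lambda\ge1$ be any integer. A list in which no entry is $\lambda$-covered by its predecessors has length at most $\lambda m$.
\end{lemma}

\begin{lemma}\label{lem:ratio}
Let $\zeta:\SC\to[0,H]$ satisfy $P_h(\zeta V)\in\F_h-\F_h$ for all $V:\SC\to[-1,1]$. Let $L$ be a nonempty list, and let $\rho$ be the average of $P_h(\cdot|z')$ over $z'\in L$. Then there are functions $w_s\in\W_h$, $s\in\SC$, such that every $z$ that is $\frac{|L|}{128m}$-covered by $L$ satisfies
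\[
\sum_s\zeta(s)\,\big|P_h(s|z)-\rho(s)w_s(z)\big|\le6K^{-2}.
\]
\end{lemma}
Under Assumption~\ref{ass:closed} we may take $\zeta\equiv1$ for $h<H$, since $P_hV=(r_h+P_hV_+)-(r_h+P_hV_-)$.

\subsection{Regret Against All Markov Policies}

\begin{theorem}[Oblivious opponent]\label{thm:main}
Under Assumption~\ref{ass:closed}, for every fixed sequence of general policies $\nu^1,\dots,\nu^K$, \mainalg{} satisfies
\[
\E[\reg(K)]\le\TO\big(H^6d^3\iota^{3/2}\sqrt K\big).
\]
\end{theorem}

\begin{corollary}
In a linear Markov game of dimension $D$ with an oblivious opponent, the expected regret against all Markov policies is $\TO\big(H^6D^3(D+\log|\A|)^{3/2}\sqrt K\big)$.
\end{corollary}

The rate $\sqrt K$ cannot be improved, even in matrix games. We have not optimized the other exponents. Although the baseline is Markov, the player's own policies cannot be.

\begin{theorem}[Markov players fail]\label{thm:lower}
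Fix $K$ and any randomized algorithm whose policies $\pi^t$ are all Markov. There are a linear Markov game with $D=H=|\A|=|\B|=2$ and an oblivious opponent with two deterministic Markov policies such that $\E[\reg(K)]\ge K/4$.
\end{theorem}
\begin{proof}
Let $\A=\B=\{0,1\}$ and $\SC=\{s_1\}\cup([K]\times\{0,1\})$. Draw a hidden key $k\in\{0,1\}^K$ uniformly. Step 1 gives no reward and moves to $(i,k_i\oplus b_1)$ with $i$ uniform. Step 2 gives reward $\mathbf 1\{a_2=b_2\}$ and moves to $s_1$. This game is linear with the one-hot features $\phi_1=e_{b}$ and $\phi_2=e_{a\oplus b}$, which do not depend on $k$.

In episode $t$ the opponent plays a bit $b^t$ at both steps. These bits are independent, uniform and drawn in advance. The Markov policy $(i,\sigma)\mapsto\sigma\oplus k_i$ earns $K$. With probability at least $1-(t-1)/K$, the index $i$ in episode $t$ has not appeared before. In that case $(\pi^t,s_2)$ is independent of $b^t$, so the player earns $1/2$ in expectation. Its expected total reward is at most $\sum_t(\frac12+\frac{t-1}{2K})\le3K/4$. Some key and some bit sequence therefore give regret at least $K/4$.
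\end{proof}

\paragraph{Comparison with existing works.} Theorem~\ref{thm:main} gives, for oblivious opponents, the guarantee of \citet{liu2022} without any dependence on $|\SC|$. Theorem~\ref{thm:lower} shows that no choice of a Markov class $\Pi$ lets \texttt{DORIS} do the same. The baseline cannot be enlarged to all general policies, because \citet{liu2022} prove regret $\Omega(\min\{K,2^H\})$ for that baseline in tabular games. For a finite $\Pi$, the results of \citet{zhan2022} hold with high probability and under weaker conditions than ours, namely generalized completeness and bounded Bellman Evaluation Eluder dimension. Like theirs, our results are statistical: \citet{liu2022} show that the problem is computationally hard even in known tabular games.

\section{Extension: Adaptive Opponents}\label{sec:adaptive}

An adaptive opponent sees the states that later serve as ghosts and regression data, so the analysis of \mainalg{} does not apply. We give a different algorithm, with a slower rate but a weaker closure condition. For a Markov $\nu$, a function $f\in\F_h$ and a distribution $p$ on $\A$, write $f(s,p,\nu)=\E_{a\sim p,\,b\sim\nu_h(s)}f(s,a,b)$.

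\begin{assumption}[Completeness]\label{ass:complete}
The opponent uses Markov policies from a set $\Pi'$ of any size. For all $h$, $f\in\F_{h+1}$, $\nu\in\Pi'$ and Markov $\mu$, we have $r_h+P_hV\in\F_h$, where $V(s)=f(s,\mu_{h+1}(s),\nu)$.
\end{assumption}

This is the completeness assumption of \citet{zhan2022} with $\Pi$ equal to all Markov policies. Assumption~\ref{ass:closed} implies it for every Markov opponent. As in \citet{wang2020}, we also use a net $\X_h\subseteq\Z$ and a map $x_h:\Z\to\X_h$ such that $|f(z)-f(x_h(z))|\le\delta$ for all $f\in\F_h$. Put $\iota'=\iota+\max_h\log|\X_h|$. In linear games $\log|\X_h|=\TO(D)$. Let $\X_0$ consist of one dummy point, from which $P_0$ moves to $s_1$.

\subsection{Algorithm: \adalg}
Hedge Over Programs (\adalg) maintains a hyperpolicy over short programs that read the revealed policies. Set
\[
\eps=\Big(\frac{d^4H^5\iota'^4}{K}\Big)^{1/6},\quad n_c=\Big\lceil\frac{8C^2H^3}{\eps^2}\log\big(|\A|\max_h|\W_h|\big)\Big\rceil,\quad\beta=9H^2\iota',\quad T'=\Big\lceil\frac{d\beta}{\eps^2}\Big\rceil .
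\]

\paragraph{Programs.} A program $\omega$ is a list of at most $n_c$ \emph{corrections} $(t,h,x,f)$ with distinct $t\in[K]$, and with $h\in[H]$, $x\in\X_{h-1}$ and $f\in\Ft_h$. Let $\Omega$ be the set of programs. A program keeps distributions $q_h(\cdot|s)$ on $\W_{h-1}\times\A$, initially uniform. Its policy $\pi_t^\omega$ in episode $t$ computes $x=x_{h-1}(z_{h-1})$ at step $h$ and draws its action from
\[
\pi^\omega_{t,h}(x,s_h)\propto\sum_wq_h(w,\cdot\,|s_h)\,w(x).
\]
A correction $(t,h,x,f)$ is executed after episode $t$. With $\eta'=\eps/(2C^2H^2)$, it multiplies every $q_h(w,a|s)$ by
\begin{equation}\label{eq:corr}
\exp\big(\eta'w(x)A(s,a)\big),\qquad A(s,a)=f(s,a,\nu^t)-f(s,\pi^\omega_{t,h}(x,s),\nu^t),
\end{equation}
and renormalizes.

\paragraph{Evaluation.} The action values of $\pi^\omega_t$ need not belong to $\F_h$. However, for each fixed $x\in\X_h$ and $f\in\F_{h+1}$, Assumption~\ref{ass:complete} puts the following function in $\F_h$:
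\[
(\T^{\omega,t}_{h,x}f)(z)=r_h(z)+\sum_sP_h(s|z)f(s,\pi^\omega_{t,h+1}(x,s),\nu^t).
\]
The episodes are cut into blocks of length $T'$. At the end of a block, each of its episodes $t$ is evaluated on the episodes $k$ that \emph{follow} $t$ in the block. Let $\widehat\T^{\omega,t}_{h,x}f$ be the least-squares fit in $\Ft_h$ with inputs $z^k_h$ and targets $r_h(z_h^k)+f(s^k_{h+1},\pi^\omega_{t,h+1}(x,s^k_{h+1}),\nu^t)$. With the same range of $k$, let
\[
\wid_{t,h}(z)=\max\Big\{|g(z)|:g\in\G_h,\ \sum_kg(z_h^k)^2\le\beta\Big\}.
\]
Call $(f_h)\in\prod_h\Ft_h$, with $f_{H+1}=0$, \emph{plausible} for $(\omega,t)$ if
\[
f_h(x)\le(\widehat\T^{\omega,t}_{h,x}f_{h+1})(x)+\wid_{t,h}(x)+3\eps\qquad\text{for all }h\in[H],\ x\in\X_h .
\]
Let $U_t(\omega)$ be the largest value of $f_1(s_1,\pi^\omega_{t,1},\nu^t)$ over plausible $f$, or $0$ if there is none.

\paragraph{Hyperpolicy.} The distribution $p$ on $\Omega$ starts uniform and stays fixed within each block. In every episode the player draws a fresh $\omega\sim p$ and plays $\pi_t^\omega$. After each block it updates $p$ by Hedge, with gains $\sum_tU_t(\omega)$ and learning rate $(HT')^{-1}\sqrt{\log|\Omega|/\lceil K/T'\rceil}$.

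\subsection{Theoretical Guarantees}
The key fact is that every Markov policy is matched by a short program. The lemma and the theorem below are proved in Appendix~\ref{app:adaptive}.

\begin{lemma}[Compression]\label{lem:compress}
Let Assumption~\ref{ass:complete} hold. For every sequence $\nu^1,\dots,\nu^K\in\Pi'$ and deterministic Markov $\mu$, there is a program $\omega$ with the following property. For all but $n_c$ episodes $t$, some $(f_h)\in\prod_h\Ft_h$ satisfies
\[
f_1(s_1,\pi^\omega_{t,1},\nu^t)\ge V(\mu,\nu^t)-2\eps,\qquad f_h(x)\le(\T^{\omega,t}_{h,x}f_{h+1})(x)+2\eps\quad\text{for all }h\in[H],\ x\in\X_h .
\]
\end{lemma}

\begin{theorem}[Adaptive opponent]\label{thm:adaptive}
Under Assumption~\ref{ass:complete}, against every adaptive opponent, \adalg{} satisfies
\[
\E[\reg(K)]\le\TO\big(H^2(d\iota')^{2/3}K^{5/6}\big).
\]
\end{theorem}

\paragraph{Comparison with existing algorithms.} For adaptive opponents, the bound for \texttt{DORIS} contains both $\log|\Pi|$ and $\log|\Pi'|$. Theorem~\ref{thm:adaptive} contains neither. In particular, a linear Markov game can be learned to average regret $\varepsilon$ in $\mathrm{poly}(D,H,\log|\A|,1/\varepsilon)$ episodes, against all Markov policies and every adaptive Markov opponent.

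\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a deterministic Markov policy $\mu$ that is best in hindsight. It is not random, because the opponent is oblivious. Let $\widehat V_t$ be $\widehat V^{\gamma}_{t,1}(s_1)$ for the ghost used in episode $t$. Then
\begin{equation}\label{eq:decomp}
\reg(K)=\underbrace{\sum_t\big(V(\mu,\nu^t)-\widehat V_t\big)}_{\rm(I)}+\underbrace{\sum_t\big(\widehat V_t-V(\pi^t,\nu^t)\big)}_{\rm(II)}.
\end{equation}
Step 1 proves optimism and Step 2 bounds (II). Step 3 treats (I) for a ghost with independent entries, and Step 4 transfers that bound to the actual ghosts. We use throughout that
\[
m=\TO(d),\qquad E=\TO(Hd\iota),\qquad N=\TO(H^2d^{3/2}),\qquad\Lambda=\TO(H^3d^{3/2}\iota^2).
\]

\subsection{Step 1: Prove Optimism}
Let $\Fil_e$ be generated by the player's coins and the inputs before epoch $e$, together with the outcomes opened in earlier epochs. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

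\begin{lemma}\label{lem:data}
(a) Given $\Fil_e$, the next states in the buckets with index $e$ are independent, and the next state of a step-$h$ record with input $z$ has law $P_h(\cdot|z)$.

(b) With probability at least $1-K^{-4}$, every epoch $e$ is \emph{good} in the following sense. At its start, for every $h$ and every known $z$,
\begin{itemize}
\item the inputs of $\D_{e,h}$ form a list that $\frac{\lambda n_h(z)}{32E}$-covers $z$;
\item the inputs of $\PC_{e,h}$ form a list that $\frac{\lambda n_0}{32E}$-covers $z$, and $|\PC_{e,h}|\le4\lambda mn_0/E$.
\end{itemize}
\end{lemma}

\begin{lemma}[Least squares]\label{lem:ls}
Let $(z^k,y^k)$ be at most $K$ random pairs with $y^k\in[0,H]$. Suppose the mean of $y^k$ given $z^k$ and the past is $f^*(z^k)$, for a fixed $f^*\in\F_h$. Fix $\tilde f\in\Ft_h$ within $\delta$ of $f^*$, and let $\widehat f$ be the least-squares fit in $\Ft_h$. With probability at least $1-p$,
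\[
\sum_k(\widehat f-\tilde f)(z^k)^2\le2H^2\log(\N/p)+1 .
\]
\end{lemma}

Goodness of epoch $e$ is determined by $\Fil_e$, and epochs that are not good contribute $O(1)$ to the expected regret. From now on we fix a good epoch $e$, with first episode $t_e$, and condition on $\Fil_e$.

Define $\kappa_{t,h}$, $\pi_t^\gamma$ and $\widehat Q^\gamma_{t,h}$ for all $t_e\le t\le K$, as if the epoch never ended. They are functions of the outcomes in $\D_e=(\D_{e,h})_h$ alone. By induction on $t$ and backward induction on $h$, they have two further properties.
\begin{itemize}
\item[(P1)] The objects at step $h$ depend only on the sets $\D_{e,h'}$ with $h'\ge h$. This holds because \eqref{eq:gain} weights a history by $c$ and $\nu^t$, and not by the player's policy at earlier steps.
\item[(P2)] $\widehat A^{(\Xi,I)}_{t,h}(\tau_h,\cdot)$ depends on $\Xi$ only through $\Xi[\tau_h]$. This holds because \eqref{eq:policy} overwrites the same slots at every extension of $\tau_h$.
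\end{itemize}
For $z=(s_h,a,b)$, define the Bellman error
\[
\Delta^\gamma_{t,h}(\tau_h,a,b)=\widehat Q^\gamma_{t,h}(\tau_h,a,b)-r_h(z)-\sum_sP_h(s|z)\widehat V^\gamma_{t,h+1}(\tau_h,a,b,s)\in[-H,H].
\]

\begin{lemma}\label{lem:opt}
For each fixed $(t,\gamma,\tau_h,a,b)$, we have $0\le\Delta^\gamma_{t,h}(\tau_h,a,b)\le2\bon_h(z)$ with probability at least $1-|\A|^{-H}K^{-2}$.
\end{lemma}
\begin{proof}
If $z$ is not known, then $\widehat Q=H-h+1$ and the claim always holds. Let $z$ be known. By (P1) and Lemma~\ref{lem:data}(a), the function $\widehat V^\gamma_{t,h+1}(\tau_h,a,b,\cdot)$ is independent of the outcomes in $\D_{e,h}$. Condition on this function. Its backup $f^*$ lies in $\F_h$ by Assumption~\ref{ass:closed}. By Lemma~\ref{lem:ls}, with the stated probability $g=\widehat f-\tilde f$ has $\sum_{\D_{e,h}}g^2\le4H^3\iota$.

If $|g(z)|>K^{-2}$, choose $\theta\in\Theta$ with $\theta<|g(z)|\le2\theta$. The test $(g,\theta)$ flags $z$, so goodness gives $\frac{\lambda n_h(z)}{32E}\cdot\frac{\theta^2}d\le4H^3\iota$. Hence $|g(z)|\le4\sqrt{EdH^3/n_h(z)}$. In both cases $|\widehat f(z)-f^*(z)|\le\bon_h(z)$, which proves the claim.
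\end{proof}

\subsection{Step 2: Bound Estimation Error}
Telescoping gives $\widehat V^\gamma_{t,1}(s_1)-V(\pi_t^\gamma,\nu^t)=\sum_h\E_{\pi_t^\gamma,\nu^t}\Delta^\gamma_{t,h}$. Any trajectory is at most $|\A|^H$ times as likely under $\pi_t^\gamma$ as under the uniform policy. The ghosts $\gamma_j$ and the trajectories of the uniform policy are independent of $\D_e$. So for each $(e,t,h)$, the conclusion of Lemma~\ref{lem:opt} fails along the played trajectory with probability at most $K^{-2}$. Since $E\le K$,
\[
\E[{\rm(II)}]\le2\sum_h\E\sum_t\bon_h(z_h^t)+O(H^2).
\]

Each episode in which $L_{h,n}$ does not $\lambda$-cover $z_h^t$ lengthens that list with probability $1/(Hn)$. By Lemma~\ref{lem:cover}, the expected number of such episodes is at most $H\lambda mn$. Thus $z^t_h$ is unknown in at most $H\lambda mn_0$ episodes in expectation. If $n_h(z_h^t)=n$, then either $L_{h,2n}$ does not $\lambda$-cover $z_h^t$, or $n$ is the top level and $n\ge K$. The expected number of episodes with $n_h(z_h^t)=n$ is therefore at most $\min\{K,2H\lambda mn\}\le\sqrt{2KH\lambda mn}$. Summing over steps and levels, and using $\lambda n_0=O(ENJ)$, we get
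\begin{equation}\label{eq:II}
\E[{\rm(II)}]\le\TO\Big(H^3mENJ+H\sqrt{EdH^4\lambda mK}\Big)=\TO\big(H^6d^3\iota\sqrt K\big).
\end{equation}

\subsection{Step 3: Compete with Every Markov Policy}
For $h<H$, let $\rho_{h+1}$ be the average of $P_h(\cdot|z')$ over the inputs of $\PC_{e,h}$. If $|\PC_{e,h}|<NJ$, let it be the point mass at $s_1$ instead. In the latter case no $z$ is known at step $h$. Indeed, $\F_h$ contains $r_h$ and $r_h+1$, so every $z$ is flagged by some test, and goodness would give $|\PC_{e,h}|\ge\lambda n_0/(32E)\ge NJ$.

In both cases, by goodness and Lemma~\ref{lem:ratio}, there are $w^h_s\in\W_h$ such that
\begin{equation}\label{eq:l1}
\sum_s|P_h(s|z)-\rho_{h+1}(s)w^h_s(z)|\le6K^{-2}\qquad\text{for all }z\text{ known at step }h.
\end{equation}
An \emph{ideal ghost} has uniform slots and independent entries $\xi_{h,i}\sim\rho_h$ for $h\ge2$. We write $\E_\gamma$ for the expectation over it. Let $\chi_h$ indicate that $z_1,\dots,z_{h-1}$ are all known.

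\begin{lemma}\label{lem:key}
For every value of $\D_e$, every $h$ and every $n\le K-t_e+1$,
\[
\sum_{t=t_e}^{t_e+n-1}\E_\gamma\E_{\mu,\nu^t}\big[\chi_h\widehat A^\gamma_{t,h}(\tau_h,\mu_h(s_h))\big]\le\frac\Lambda\eta+n\Big(5\eta H^2+\frac1K\Big).
\]
\end{lemma}
\begin{proof}
\emph{Every labeling has small total gain.} Fix $(\Xi,I_{>h})$. Each term of \eqref{eq:gain} has $\Xi[\tau_h]=\Xi$. By \eqref{eq:policy}, its average over $\ell\sim\kappa_{t,h}(\cdot|\Xi,I_{>h})$ is a multiple of $\sum_a\pi_t^\gamma(a|\tau_h)\widehat A^\gamma_{t,h}(\tau_h,a)=0$. So the expected gain of Hedge is zero in every episode.

The weights $N^{-h}c\,\nu^t$ in \eqref{eq:gain} have total at most $(1+1/H)^{h-1}\le3$. To see this, sum over $I_h,b_{h-1},a_{h-1},I_{h-1},\dots$ in this order and use the trimming. Hence $|G_{t,h}|\le3H$. With gains in an interval of length $R$, Hedge has regret at most $\Lambda/\eta+\eta nR^2/8$. Therefore
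\begin{equation}\label{eq:hedge}
\sum_{t=t_e}^{t_e+n-1}G_{t,h}(\ell\,|\,\Xi,I_{>h})\le\Lambda/\eta+5\eta H^2n\qquad\text{for all }\ell,\ \Xi,\ I_{>h}.
\end{equation}

\emph{The true labeling reproduces $\mu$.} Let $\ell(\Xi)$ give the particle $\xi=\xi_{k,i}$ the action $\mu_k(\xi)$ and the ratio $w^{k-1}_\xi$, where $w^0_\xi=1$. Average its gain over an ideal ghost. The first sum in \eqref{eq:gain} is an average over uniform slots. By (P2) we can then integrate out the entries in the marked slots of rows $1,\dots,h$, which gives
\begin{align*}
\E_\gamma G_{t,h}(\ell(\Xi)|\Xi,I_{>h})=\sum_{\tau_h}&\chi_h\,\nu^t(\tau_h)\prod_{k<h}\Big[\mathbf 1\{a_k=\mu_k(s_k)\}\,\rho_{k+1}(s_{k+1})\,w^k_{s_{k+1}}(z_k)\Big]\\
&\times\E_\gamma\big[\chi'\,\widehat A^\gamma_{t,h}(\tau_h,\mu_h(s_h))\big].
\end{align*}
Here $\chi'$ indicates that, for every $k<h$, the average of $w^k_\xi(z_k)$ over row $k+1$ of $\Xi[\tau_h]$ is at most $1+1/H$.

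Fix $\tau_h$ with $\chi_h=1$. In each row, the $N-1$ unmarked terms of this average are independent and lie in $[0,C]$. By \eqref{eq:l1} their means are at most $1+6K^{-2}$, so their variances are at most $2C$. The marked term is at most $C$. Trimming thus requires the sum of the unmarked terms to exceed its mean by $N/(2H)$. By Bernstein's inequality this has probability at most $\exp(-N/(20CH^2))\le K^{-2}$. So $\Pr(\chi'=0)\le HK^{-2}$.

By \eqref{eq:l1}, the weights in the first line of the display are within $(1+6K^{-2})^H-1\le12HK^{-2}$ in $\ell_1$ of $\chi_h\Pr_{\mu,\nu^t}(\tau_h)$. In particular their total is at most $2$. Since $|\widehat A|\le H$, the display differs from the $t$-th term in the lemma by at most $14H^2K^{-2}\le1/K$. Now apply \eqref{eq:hedge}.
\end{proof}

Compare the true action value of $(\mu,\nu^t)$ with $\widehat Q^\gamma_{t,h}$. At an unknown $z$ their difference is at most zero. At a known $z$ it equals the expected difference of values at step $h+1$, minus $\Delta^\gamma_{t,h}$. Unrolling this recursion gives, for every $\gamma$,
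\begin{equation}\label{eq:pdl}
V(\mu,\nu^t)-\widehat V^\gamma_{t,1}(s_1)\le\sum_h\E_{\mu,\nu^t}\big[\chi_h\widehat A^\gamma_{t,h}(\tau_h,\mu_h(s_h))+(\Delta^\gamma_{t,h})_-\big].
\end{equation}

\subsection{Step 4: Bound the Regret}
The actual ghosts are drawn without replacement, and they influence when the epoch ends. The next lemma, proved in Appendix~\ref{app:lemmas}, controls both effects.

\begin{lemma}\label{lem:swap}
Let $q_1,\dots,q_{j-1}$ be $[0,1]$-valued functions of a ghost, and let $|y|\le B$. Then
\[
\Big|\E\Big[y(\gamma_j)\prod_{i<j}q_i(\gamma_i)\Big]-\E_\gamma[y(\gamma)]\ \E\Big[\prod_{i<j}q_i(\gamma_i)\Big]\Big|\le\frac{4BHN}J.
\]
\end{lemma}

Condition also on $\D_e$, which is independent of the ghosts. The sentinels are constant during the epoch. So, given all ghosts, the probability that a block $i$ that has started changes no sentinel is a function $q_i(\gamma_i)$. Block $j$ starts with probability $p_j=\E\prod_{i<j}q_i(\gamma_i)$, and $p_j$ is nonincreasing in $j$.

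Let $y_j(\gamma)$ be the sum of the left side of \eqref{eq:pdl} over block $j$, so that $|y_j|\le TH$. Counting the last started block in full changes (I) by at most $TH$. By Lemma~\ref{lem:swap}, the expected contribution of the epoch to (I) is at most
\[
\sum_jp_j\,\E_\gamma y_j(\gamma)+4TH^2N+TH .
\]
We now insert \eqref{eq:pdl}. The terms $(\Delta)_-$ are nonnegative, and by Lemma~\ref{lem:opt} their total has expectation at most $H^2/K$ over $\D_e$. Let $\bar y_j$ be the sum over block $j$ of the advantage terms, averaged over the ideal ghost, and put $\sigma=H(5\eta H^2+1/K)$. By Lemma~\ref{lem:key}, all partial sums of $\bar y_j-T\sigma$ are at most $H\Lambda/\eta$. Since $p_j$ is nonincreasing, summation by parts gives
\[
\sum_jp_j\bar y_j\le H\Lambda/\eta+\sigma T\sum_jp_j .
\]
Over all epochs, at most $K/T+E$ blocks are started, and $ET=\TO(K)$. Hence
\[
\E[{\rm(I)}]\le\TO\Big(\frac{EH\Lambda}\eta+\eta H^3K+ETH^2N\Big)=\TO\big(H^4d^{5/4}\iota^{3/2}\sqrt K+H^5d^3\iota\sqrt K\big).
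\]
Together with \eqref{eq:decomp} and \eqref{eq:II}, this proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}
When the opponent's policies are revealed, function approximation does not force the player to settle for a small baseline class. The player can compete with all Markov policies, provided that it uses memory itself. We do not know whether $\sqrt K$-regret for this baseline is possible against adaptive opponents, or under completeness alone. It is also open whether the eluder dimension can be replaced by the Bellman Evaluation Eluder dimension.

\appendix
\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:ratio}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:cover}}
For each entry choose a test $(g,\theta)$ that flags it and is hit by fewer than $\lambda$ predecessors. In list order, give each entry a color in $[\lambda]$ that differs from the colors of those predecessors. Suppose $d+1$ entries share both the color and the threshold $\theta$. The function $g$ of each one is at most $\theta/\sqrt d$ in absolute value on the at most $d$ earlier ones. So each is $\theta$-independent of the earlier ones, which contradicts the definition of $d$. The length is therefore at most $\lambda|\Theta|d$. \qed

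\subsection{Proof of Lemma~\ref{lem:ratio}}
We drop the index $h$.

\paragraph{Domination.} Let $z$ be covered as in the statement. Put $S'=\{s:P(s|z)>C\rho(s)\}$ and $v=P(\zeta\mathbf 1_{S'})\ge0$. Some $g\in\G$ is within $2\delta$ of $v$. Suppose $v(z)>2K^{-2}$. Choose $\theta\in\Theta$ with $\theta<g(z)\le2\theta$, so that $v(z)\le3\theta$. At least a fraction $1/(128m)$ of $L$ hits $(g,\theta)$, and each such entry $z'$ has
\[
v(z')\ge\theta/\sqrt d-2\delta\ge\theta/(2\sqrt d)\ge v(z)/(6\sqrt d).
\]
Averaging over $L$ gives $C\sum_{s\in S'}\zeta(s)\rho(s)\ge v(z)$. So whether or not $v(z)>2K^{-2}$,
\begin{equation}\label{eq:dom}
\sum_s\zeta(s)\big(P(s|z)-C\rho(s)\big)_+\le2K^{-2}.
\end{equation}

\paragraph{Low rank.} Put $M(z,V)=P(\zeta V)(z)$ for $V\in[-1,1]^{\SC}$. Choose $n\le\bar n+1$, points $z^1,\dots,z^n$ and functions $V_1,\dots,V_n$ to maximize $K^{2n}|\det\mathbf M|$, where $\mathbf M=(M(z^i,V_k))_{i,k}$. The empty determinant is $1$, so $|\det\mathbf M|\ge K^{-2n}$.

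Suppose $n\ge1$. The vectors $(M(z^i,V))_{i\le n}$ form a symmetric convex set that contains the columns of $\mathbf M$. Its volume is at least $2^nK^{-2n}/n!$. It is also covered by $\N^2$ cubes of side $4\delta$. Hence $\N^2\ge(K^2/(2n))^n\ge2^n$. So $n\le\bar n$ in all cases.

Let $\psi(V)=\mathbf M^{-1}(M(z^i,V))_{i\le n}$, which is linear in $V$. By Cramer's rule and maximality, $|\psi_k(V)|\le1$. Thus $\psi_k$ is a signed measure on $\SC$ with $\|\psi_k\|_1\le1$. Bordering $\mathbf M$ with a row $z$ and a column $V$ multiplies its determinant by $M(z,V)-\sum_kM(z,V_k)\psi_k(V)$. Since $n+1\le\bar n+1$, maximality bounds this factor by $K^{-2}$ in absolute value. Choose $g_k\in\G$ within $2\delta$ of $M(\cdot,V_k)$ and take the supremum over $V$. For every $z$ we get
\begin{equation}\label{eq:rank}
\sum_s\Big|\zeta(s)P(s|z)-\sum_kg_k(z)\psi_k(s)\Big|\le K^{-2}+2n\delta\le2K^{-2}.
\end{equation}

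\paragraph{Rounding.} Put $\rho'=\zeta\rho$. Call $s$ regular if $\rho'(s)>0$ and $|\psi_k(s)|\le K^4\rho'(s)$ for all $k$. For regular $s$, let $w_s\in\W$ use the functions $g_k$ and the coefficients $\psi_k(s)/\rho'(s)$, rounded to the grid. For the other states let $w_s=0$. Their total $\rho'$-mass is at most $nK^{-4}$. Clipping is $1$-Lipschitz, so \eqref{eq:rank} gives
\[
\sum_s\big|\rho'(s)w_s(z)-\min\{\zeta(s)P(s|z),C\rho'(s)\}\big|\le2K^{-2}+nH^2K^{-4}+CnK^{-4}\le4K^{-2}.
\]
The functions $w_s$ do not depend on $z$. Adding \eqref{eq:dom} proves the lemma. \qed

\section{Proofs of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:data}}
(a) Given the earlier episodes, the player's coins and the current input $z_h$, the stored next state has law $P_h(\cdot|z_h)$. Before epoch $e$, the conditional law of the next coins and input does not involve any outcome with index $e$. This is because the player has not read those outcomes, the rest of each trajectory is discarded, and the opponent is oblivious. The starting time of the epoch is determined by the coins and inputs. So the joint probability of the variables generating $\Fil_e$ and the outcomes with index $e$ is a function of the former, multiplied by $\prod P_h(s'|z)$ over these records. This is the claim.

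(b) Fix $e$, $h$, a level $n$ and a test. Call an episode relevant if step $h$ is drawn, $z_h$ hits the test, and $L_{h,n}$ does not $\lambda$-cover $z_h$. Relevance is decided before the bucket and sentinel coins are tossed. So the coins of successive relevant episodes are i.i.d., once we pad the sequence with unused coins.

Consider the first $\lambda n/8$ of these episodes. The number of appends to $L_{h,n}$ has mean $\lambda/8$, and the number of draws of a given bucket has mean $\lambda n/(16E)\ge2\lambda$. By Chernoff bounds, each of the following fails with probability at most $e^{-\lambda/4}$: there are fewer than $\lambda$ appends, and a given bucket is drawn at least $\lambda n/(32E)$ times.

Suppose that, when the epoch starts, $L_{h,n}$ $\lambda$-covers a point flagged by the test. Then at least $\lambda$ relevant episodes led to an append, so more than $\lambda n/8$ relevant episodes have occurred. Hence $\D_{e,h}$ has at least $\lambda n/(32E)$ inputs that hit the test. For $n=n_0$ the same holds for $\PC_{e,h}$, since relevant records are then never dropped.

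Next consider the episodes in which $h$ is drawn and $z_h$ is not known. Among the first $4\lambda mn_0$ of them, there are more than $\lambda m$ appends to $L_{h,n_0}$ and at most $4\lambda mn_0/E$ draws of $\PC_{e,h}$, except with probability $2e^{-\lambda}$. By Lemma~\ref{lem:cover}, the first statement implies that fewer than $4\lambda mn_0$ such episodes ever occur. The second then bounds the pool.

We have used at most $\N^2K^3$ events, and $e^{-\lambda/4}\le(\N K)^{-10}$. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}
For $f\in\Ft_h$ let $g=f-\tilde f$. By Hoeffding's lemma,
\[
\exp\Big(H^{-2}\sum_k\big[2g(z^k)(y^k-f^*(z^k))-g(z^k)^2/2\big]\Big)
\]
is a supermartingale. With probability $1-p$, the sum is therefore at most $H^2\log(\N/p)$ for all $f$. For $f=\widehat f$, optimality gives
\[
\sum_kg(z^k)^2\le2\sum_kg(z^k)(y^k-\tilde f(z^k))\le\frac12\sum_kg(z^k)^2+H^2\log(\N/p)+2HK\delta .
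\]
Rearranging proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}
The slots are independent of the populations, so we may condition on them. We replace the entries of $\gamma_j$ by independent ideal entries one at a time. Averaging over a replaced entry leaves a function bounded by $B$. It thus suffices to show that one replacement changes the expectation by at most $4B/J$. Constant rows need no replacement.

Let $Y$ be the array of next states in the shuffled pools. Consider a position $u$ that belongs to block $j$, in a pool $\PC_{e,h}$ of size at least $NJ$. Draw a uniform position $u'$ in this pool, and draw a fresh next state $Y'$ from the input located at $u'$. Then $Y'$ has law $\rho_{h+1}$ and is independent of $Y$. Let $Y^\circ$ be $Y$ with position $u$ overwritten by $Y'$. Let $\widetilde Y$ be $Y^\circ$ with position $u'$ overwritten by $Y_u$ if $u'\ne u$, and let $\widetilde Y=Y^\circ$ otherwise.

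The array $\widetilde Y$ arises from $Y$ by resampling one entry and swapping two positions. So given $u'$, it has the same law as $Y$. It remains to compare $y\prod_{i<j}q_i$ on $\widetilde Y$ and on $Y^\circ$, which differ only at $u'$. The position $u'$ lies in any given block with probability at most $1/J$.

If $u'$ lies in block $j$, the two values differ by at most $2B$. If it lies in a block $i<j$, they differ by at most $B(F_i(Y)+F_i(\widetilde Y))$, where
\[
F_i=(1-q_i)\prod_{k<j,\,k\ne i}q_k .
\]
Otherwise they agree. We have $\sum_iF_i\le1$, because this sum is the probability of exactly one failure in independent trials with success probabilities $q_i$. The expected difference is therefore at most $2B/J+(2B/J)\sum_i\E F_i(Y)\le4B/J$. \qed

\section{Proofs for Section~\ref{sec:adaptive}}\label{app:adaptive}

\subsection{Proof of Lemma~\ref{lem:compress}}
By Assumption~\ref{ass:complete} and backward induction, the action values $Q_h^{\mu,\nu^t}$ lie in $\F_h$. Choose $f_h^t\in\Ft_h$ within $\delta$ of them. We build $\omega$ in the order of time. After episode $t$, if some $h$ and $x\in\X_{h-1}$ satisfy
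\begin{equation}\label{eq:viol}
\sum_sP_{h-1}(s|x)\big[f_h^t(s,\mu_h(s),\nu^t)-f^t_h(s,\pi^\omega_{t,h}(x,s),\nu^t)\big]>\eps,
\end{equation}
we add one such correction $(t,h,x,f^t_h)$. If there is none, the Bellman equation for $Q^{\mu,\nu^t}$ shows that $f^t$ satisfies both conclusions, with error $\eps+2\delta\le2\eps$. It remains to count the corrections at each step $h$.

\paragraph{One ratio for each state.} Let $h\ge2$. Take a maximal list at step $h-1$ in which no entry is $1$-covered by its predecessors, and add one point if it is empty. It $1$-covers every point, and by Lemma~\ref{lem:cover} its length is at most $m$. Let $\rho$ be its average next-state distribution. Define
\[
\zeta_t(s)=\max_af_h^t(s,a,\nu^t)-\min_af_h^t(s,a,\nu^t).
\]
Given $V:\SC\to[-1,1]$, let $\mu^\pm$ play the maximizing action with probability $V_\pm(s)$ and the minimizing action otherwise. Then $\zeta_tV=f_h^t(\cdot,\mu^+,\nu^t)-f_h^t(\cdot,\mu^-,\nu^t)$, so $P_{h-1}(\zeta_tV)\in\F_{h-1}-\F_{h-1}$. Lemma~\ref{lem:ratio} thus provides ratios $w^t_s$ for each $t$.

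Let $w_s=w_s^{t(s)}$, where $t(s)$ maximizes $\zeta_t(s)$. For all $t$ and $x$,
\begin{equation}\label{eq:glue}
\sum_s\zeta_t(s)|P_{h-1}(s|x)-\rho(s)w_s(x)|\le\sum_{t'=1}^K\sum_s\zeta_{t'}(s)|P_{h-1}(s|x)-\rho(s)w^{t'}_s(x)|\le\frac6K\le\frac\eps2 .
\end{equation}
For $h=1$, take $w_s=1$ and let $\rho$ be the point mass at $s_1$. The left side is then zero.

\paragraph{Potential.} Let $\Phi=-\sum_s\rho(s)\log q_h(w_s,\mu_h(s)|s)$. It is nonnegative and starts at $\log(|\W_{h-1}||\A|)$. Consider a correction at step $h$. By the definition of $\pi^\omega_{t,h}$, the variable $w(x)A(s,a)$ in \eqref{eq:corr} has mean zero under $q_h(\cdot|s)$. It is bounded by $CH$, so by Hoeffding's lemma the logarithm of the normalizer is at most $(\eta'CH)^2/2$. Since $|A(s,a)|\le\zeta_t(s)$, inequalities \eqref{eq:viol} and \eqref{eq:glue} give $\sum_s\rho(s)w_s(x)A(s,\mu_h(s))\ge\eps/2$. So $\Phi$ decreases by at least
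\[
\eta'\eps/2-(\eta'CH)^2/2=\eps^2/(8C^2H^2).
\]
Summing over $h$, there are at most $n_c$ corrections. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
We may assume $\eps\le1$, since the bound is otherwise trivial. Counting programs gives
\[
\Lambda':=\log|\Omega|=O(n_c\iota')=\TO(d^3H^3\iota'^3/\eps^2).
\]
Consequently $T'=O(K)$, and both $n_c$ and $T'\Lambda'$ are $\TO(\eps^2K)$.

\paragraph{Step 1: Prove optimism.} Call a block \emph{accurate} for $\omega$ if
\[
|\widehat\T^{\omega,t}_{h,x}f-\T^{\omega,t}_{h,x}f|\le\wid_{t,h}+\delta
\]
pointwise, for all $t$ in the block and all $h$, $x\in\X_h$ and $f\in\Ft_{h+1}$. Each regression function is determined by the end of episode $t$, and its data come from later episodes. So Lemma~\ref{lem:ls} applies conditionally, with $p=(K^3H|\X_h|\N)^{-1}$. Given the past at its start, a block is therefore inaccurate for a fixed $\omega$ with probability at most $K^{-2}$.

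The probability that some program has at least $k$ inaccurate blocks is at most $|\Omega|\binom Kk K^{-2k}\le e^{\Lambda'-k}$. The largest such number thus has expectation $O(\Lambda')$.

Apply Lemma~\ref{lem:compress} to the realized sequence and its best policy $\mu$, and call the resulting program $\omega^*$. In blocks that are accurate for $\omega^*$, the functions given by the lemma are plausible. Hence
\begin{equation}\label{eq:a1}
\E\sum_t\big(V(\mu,\nu^t)-U_t(\omega^*)\big)\le2\eps K+Hn_c+O(HT'\Lambda')=\TO(H\eps K).
\end{equation}

\paragraph{Step 2: Bound estimation error.} Suppose the block is accurate for $\omega$, and let $f$ be plausible. Passing from $z$ to $x=x_h(z)$ changes $f_h$ and $\T^{\omega,t}_{h,x}f_{h+1}$ by at most $\delta$ each, and $\wid_{t,h}$ by at most $2\delta$. So
\[
f_h(z)-(\T^{\omega,t}_{h,x_h(z)}f_{h+1})(z)\le2\wid_{t,h}(z)+4\eps .
\]
The left side is the Bellman error of $f$ under $(\pi_t^\omega,\nu^t)$. Telescoping gives
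\[
U_t(\omega)-V(\pi_t^\omega,\nu^t)\le4H\eps+2\sum_h\E_{\pi^\omega_t,\nu^t}\wid_{t,h}(z_h).
\]
This also holds if no $f$ is plausible. Let $p^t$ be the hyperpolicy in episode $t$. For the analysis, draw a copy $\tilde z_h^t$ that is independent of $z^t_h$ and has the same law, given the past and $\nu^t$. The copy has no effect on the game. Since $p^t$ is fixed at the start of the block, inaccurate blocks contribute at most $H/K$ in expectation. Hence
\[
\E\sum_t\big(\langle p^t,U_t\rangle-V(\pi^t,\nu^t)\big)\le4H\eps K+1+2\sum_h\E\sum_t\wid_{t,h}(\tilde z_h^t).
\]

If $X$ and $\tilde X$ are i.i.d.\ in $[0,1]$, then $\E e^{\tilde X/2-2X}\le\exp((e^{1/2}+e^{-2}-2)\E X)\le1$. Apply the resulting supermartingale to $g^2/H^2$ and take a union bound. With probability at least $1-K^{-2}$, for all $t$, $h$ and $g\in\G_h$,
\[
\sum_kg(\tilde z_h^k)^2\le4\sum_kg(z_h^k)^2+8H^2\iota,
\]
where $k$ ranges over the episodes that follow $t$ in its block. On this event, the function $g_t$ that attains $\wid_{t,h}(\tilde z^t_h)$ has $\sum_kg_t(\tilde z_h^k)^2\le5\beta$.

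We use the following bound of \citet{jin2021bellman}, which is also Lemma~5 of \citet{zhan2022}. If $g_1,\dots,g_n\in\F_h-\F_h$ and $\sum_{k<i}g_i(z^k)^2\le\beta_0$ for all $i$, then
\[
\sum_i|g_i(z^i)|=O\big(\sqrt{d\beta_0n}+dH+nK^{-2}\big).
\]
Apply it to each block in reverse order of time. The widths in a block sum to $O(\sqrt{d\beta T'})=O(\eps T')$. Therefore
\begin{equation}\label{eq:a2}
\E\sum_t\big(\langle p^t,U_t\rangle-V(\pi^t,\nu^t)\big)=O(H\eps K).
\end{equation}

\paragraph{Step 3: Bound the regret.} The gains of a block lie in $[0,HT']$. For every realization, Hedge gives
\[
\sum_t\big(U_t(\omega^*)-\langle p^t,U_t\rangle\big)=O\big(H\sqrt{KT'\Lambda'}\big)=\TO(H\eps K).
\]
Adding \eqref{eq:a1} and \eqref{eq:a2}, we obtain $\E[\reg(K)]=\TO(H\eps K)=\TO\big(H^{11/6}(d\iota')^{2/3}K^{5/6}\big)$. \qed

\end{document}
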